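\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\po}{\mathbb{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\risk}{\mathsf{risk}}
\newcommand{\reg}{\mathsf{regret}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cqfd}{\hfill$\Box$}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{remark}{Remark}

\title{Efficient estimation of Species Richness\\ when the truncation threshold is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the truncation model of Koladjo, Ohannessian and Gassiat, rare species have a parametric abundance distribution and abundant species have an arbitrary one, supported above a threshold. Their efficiency theorem requires this threshold to be known. We remove the requirement and determine its exact cost. A goodness-of-fit rule gives an efficient estimator at every finite threshold. Matching the known-threshold estimator up to a normalized squared distance $\epsilon$ forces a normalized maximal risk of $2q\kappa\log(1/\epsilon)$ to first order, with an explicit constant $q\kappa$, and the rule attains this bound. We then construct uniformly valid lower and upper confidence limits for the number of species that are asymptotically optimal at all thresholds simultaneously. For Poisson mixtures, the lower limit needs no parametric assumption: it is uniformly valid over all mixing distributions, and at finite mixtures it loses nothing from not knowing the number of components.
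\end{abstract}

\section{Introduction}

A population contains an unknown number $N$ of species, and a sample records how many individuals were caught from each of the $D$ species that appear in it. When the abundance distribution is parametric, the asymptotic theory for estimating $N$ is classical \citep{San77,Zha05}. When it is an arbitrary Poisson mixture, inference is necessarily one-sided. In that setting \citet{ML07} extend the lower bound of \citet{Ch84} to a sequence of moment bounds, and derive a conservative lower confidence limit from a Kolmogorov band.

\citet{KOG}, henceforth KOG, introduced an intermediate model in which the counts are parametric up to a threshold $\tau_0$ and arbitrarily contaminated above it. Their main result, Theorem~2, states that a conditional likelihood estimator is efficient if it is given $\tau_0$. For unknown $\tau_0$ they suggest a Goldenshluger--Lepski rule, without proof. They leave open the construction of confidence intervals and the treatment of abundant species whose distribution reaches down to zero. This paper makes the following contributions.

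\begin{itemize}
\item We prove that their efficiency theorem holds with a data-driven threshold, for which no upper bound is needed (Theorem~\ref{th:select}). The Goldenshluger--Lepski rule does not have this property (Proposition~\ref{pr:GL}).

\item We determine the trade-off between imitating the known-threshold estimator and keeping the maximal risk small, including the leading constant. Our estimator attains it (Theorem~\ref{th:price}).

\item We find the best asymptotic distribution of a uniformly valid lower or upper confidence limit for $N$. One procedure attains it at all thresholds (Theorem~\ref{th:limits}).

\item For Poisson mixtures we give a lower limit whose uniform validity needs no compactness, no bound on the number of components and no nonsingular information. At finite mixtures it is as good as the best limit that knows the number of components (Theorem~\ref{th:mix}). To our knowledge this is new even without contamination, in the model of \citet{ML07}.
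\end{itemize}

\section{Model and Estimator}

\subsection{Problem Statement}

The abundances $X_1,\dots,X_N$ are independent with common distribution $f$ on $\N=\{0,1,\dots\}$, and $\po_{N,f}$ denotes their law. Let $n_x=\#\{i:X_i=x\}$. We observe $(n_x)_{x\ge1}$, hence also $D=\sum_{x\ge1}n_x$ and $D_\tau=\sum_{x=1}^\tau n_x$, but not $n_0=N-D$. Estimators and confidence limits are functions of the observed counts, possibly randomized. Limits are taken as $N\to\infty$, and sums without a range run over $x\in\N$.

\subsection{Truncation Model}

Let $\tau_*\ge2$ be a known lower bound on the threshold. Typically it is the least value that makes the model identifiable, such as $2$ for a Poisson family. The model is
\begin{equation}\label{eq:model}
f=qR_\theta+(1-q)F,\qquad 0<q\le1,\quad \theta\in\Theta\subset\R^k,\quad F(x)=0\ \text{ for }x\le\tau_*.
\end{equation}
The true threshold is $\tau_0=\min\{x:f(x)>qR_\theta(x)\}-1$, with $\tau_0=\infty$ if $q=1$. We call $f$ \emph{full} if $f(x)>qR_\theta(x)$ for every $x>\tau_0$. This is the case in which KOG compute the efficient score. Put
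\[
S^\tau_\theta(x)=\frac{R_\theta(x)}{\sum_{y=1}^\tau R_\theta(y)}\quad(1\le x\le\tau),
\qquad s_\theta(x)=\big(1,\nabla_\theta\log R_\theta(x)\big)\in\R^{k+1}.
\]
The following assumptions involve a finite integer $\ell\le\tau_*$. Except in Section~\ref{sec:mix}, $\tau_*$ is finite and $\ell=\tau_*$.

\paragraph{Assumptions}
\begin{enumerate}
\item {[Compactness]} $\Theta$ is compact, and each map $\theta\mapsto R_\theta(x)$ is positive and continuous.
\item {[Identifiability]} The map $\theta\mapsto S^\ell_\theta$ is injective.
\item {[Smoothness]} Each $R_\theta(x)$ is $\mathcal C^2$ near $\Theta$, and $s_\theta(1),\dots,s_\theta(\ell)$ span $\R^{k+1}$ for all $\theta\in\Theta$.
\item {[Tails]} There are $C,\omega>0$ and $\rho<1$ such that, on $\Theta$,
\[
R_\theta(x)\le C\rho^x,\qquad |\nabla\log R_\theta(x)|+|\nabla^2\log R_\theta(x)|\le C(1+x)^\omega .
\]
\end{enumerate}
On compact parameter sets these hold for the Poisson family with $\ell\ge2$ and for the negative binomial family with $\ell\ge3$. They also hold for mixtures of $J$ distinct, ordered Poisson laws with positive weights when $\ell\ge2J$ (see Appendix~\ref{app:pois}).

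\subsection{Estimator of the Number of Species and Choice of $\tau$}

For given $\tau$, the KOG estimator $\hat\theta_\tau$ maximizes $\prod_{x=1}^\tau S_\theta^\tau(x)^{n_x}$. The fitted counts and their other estimators can be written as
\[
\hat w_\tau=\frac{D_\tau}{\sum_{y=1}^\tau R_{\hat\theta_\tau}(y)},\qquad
\hat\mu_\tau=\hat w_\tau R_{\hat\theta_\tau},\qquad
\hat N_\tau=D+\hat\mu_\tau(0),\qquad \hat q_\tau=\frac{\hat w_\tau}{\hat N_\tau},
\]
with $0/0=0$. Fix a nondecreasing positive sequence $c_n\to\infty$ with $c_{2n}/c_n\to1$, for example $c_n=\log(n+2)$. Such a sequence satisfies $c_n=n^{o(1)}$. We keep the largest threshold that passes Pearson's test:
\[
Q_\tau=\sum_{x=1}^\tau\frac{(n_x-\hat\mu_\tau(x))^2}{\hat\mu_\tau(x)},\qquad
\hat\tau=\max\Big(\{\tau_*\}\cup\{\tau_*<\tau\le D:\ Q_\tau\le c_D\}\Big),\qquad
\hat N=\hat N_{\hat\tau}.
\]

\subsection{Confidence Limits}\label{sec:limits}

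A \emph{weight} is a function $\psi:\N\to\R$ with $\psi(0)=-1$. It defines the estimator
\[
T(\psi)=D+\sum_{x\ge1}\psi(x)n_x,\qquad\text{for which}\qquad T(\psi)-N=\sum_{i=1}^N\psi(X_i).
\]
For $\ell\le\tau\le\infty$, consider the program
\begin{equation}\label{eq:program}
\text{minimize }\sum\psi^2R_\theta\quad\text{over weights that vanish above $\tau$ and satisfy }\sum\psi\, s_\theta R_\theta=0.
\end{equation}
Write $\psi^0_{\theta,\tau}$ for its solution and $v^0_\tau(\theta)$ for its value. Adding the constraint
\begin{equation}\label{eq:sign}
\pm\psi(x)\ge0\quad\text{for all }x>\tau_*
\end{equation}
defines $\psi^\pm_{\theta,\tau}$ and $v^\pm_\tau(\theta)$. Lemma~\ref{le:weights} solves these programs. For $\tau\ge\tau_*$ we have $v^0_\tau\le v^\pm_\tau\le v^0_{\tau_*}$. Because of \eqref{eq:sign}, undetected abundant species can only increase the error of $T(\psi^+)$ and can only decrease that of $T(\psi^-)$.

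We choose the weight from a small bootstrap sample.
\begin{enumerate}
\item Given the data, draw independent \emph{pilot counts} $n^*_x\sim\mathrm{Poisson}(D^{-1/3}n_x)$ for $x\ge1$ (all zero if $D=0$). Let $D^*$ be their sum.
\item Let $\tilde\mu=\tilde wR_{\tilde\theta}$ be the KOG fit to the pilot counts with threshold $\ell$. Let $\tilde\tau$ be the largest integer $\tau\in[\ell,\log D^*]$ such that $|n^*_x-\tilde\mu(x)|\le(D^*)^{2/3}$ for all $\ell<x\le\tau$.
\item Take $\tilde\psi=\psi^\pm_{\tilde\theta,\tilde\tau}$. Call this weight \emph{usable} if $\ell\le\log D^*$ and $\|\tilde\psi\|_\infty\le\exp\sqrt{\log D^*}$. If it is not usable, set $\tilde\psi(x)=0$ for all $x\ge1$.
\end{enumerate}
Fix $\alpha\in(0,1/2]$ and let $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. The upper ($+$) and lower ($-$) confidence limits are
\begin{equation}\label{eq:L}
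L^\pm=T(\tilde\psi)\pm\big(z\hat\sigma+D^{2/5}\big),\qquad
\hat\sigma^2=\Big[\sum_{x\ge1}\tilde\psi(x)\big(1+\tilde\psi(x)\big)n_x\Big]_+ .
\end{equation}

\subsection{Relationship to Other Methods}

Choosing a cutoff by goodness of fit is established practice, for instance in the CatchAll software \citep{Bun12}. What we add is the proof that such a rule is optimal. The fact that doing very well on a submodel inflates the maximal risk logarithmically goes back to \citet{Bic83}, \citet{Lep90} and \citet{BL96}, and our risk lower bound uses a two-point argument of the kind found in the last two papers. Here the sample size is itself the unknown, and the constant depends on the positivity of $F$.

For a Gaussian shift with sign-restricted nuisance parameters, \citet[Proposition~2]{KM21}, building on \citet{AK18}, identify the one-sided limit that is optimal when the nuisance vanishes. Our $v_\tau^\pm$ are the analogues of its variance. Their adaptive procedure shares the error probability between two limits, whereas ours reaches each pointwise optimum. Validity from a feasible dual variable chosen on separate data is the principle of \citet{JLS23}, and randomizing a selection step is in the spirit of \citet{TT18}. The moment fits of Section~\ref{sec:mix} are those of \citet{ML07}.

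\section{Analysis of the Estimator}

\subsection{The framework}

We measure an estimator by its distance to the oracle $\hat N_{\tau_0}$ and by its worst error over the abundant component.

\begin{df}
The \emph{regret} and the \emph{maximal risk} of an estimator $T$ are
\[
\reg_N(T,f)=\frac{\E_{N,f}(T-\hat N_{\tau_0})^2}{N},\qquad
\risk_N(T,q,\theta)=\sup_F\frac{\E_{N,f}(T-N)^2}{N},
\]
where $F$ ranges over all distributions allowed in \eqref{eq:model}. A confidence limit $L$ of sign $\pm$ is \emph{honest} over a class $\mathcal C$ if
\[
\limsup_N\ \sup_{f\in\mathcal C}\ \po_{N,f}\big(\pm(L-N)<0\big)\le\alpha .
\]
\end{df}

Throughout, $K$ is any compact subset of the interior $\Theta^\circ$ and $q_*\in(0,1)$. We write $\mathcal P(q_*,K)$ for the set of all $f$ in \eqref{eq:model} with $q\ge q_*$ and $\theta\in K$. This class contains all thresholds and arbitrarily faint contaminations.

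\subsection{Consistency and Efficiency}

Theorem~2 of KOG states that $(\hat q_{\tau_0},\hat\theta_{\tau_0})$ is efficient, in the sense of being asymptotically linear in the efficient influence function. Besides compactness and identifiability, it assumes that $R_\theta$ is $\mathcal C^2$, that $\theta\in\Theta^\circ$, and that the efficient information is nonsingular. Our first result removes the need to know $\tau_0$.

\begin{theo}\label{th:select}
Let Assumption 1 hold, let $\tau_0<\infty$, and suppose that $\theta\mapsto S^{\tau_0}_\theta$ is injective. Then
\[
\po_{N,f}(\hat\tau\ne\tau_0)\le e^{-(1/2+o(1))c_N}.
\]
In particular, $(\hat q_{\hat\tau},\hat\theta_{\hat\tau})$ is efficient whenever $(\hat q_{\tau_0},\hat\theta_{\tau_0})$ is.
\end{theo}

A pointwise statement of this kind says nothing about contaminations too faint to be detected. The next theorem quantifies their effect. Define
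\[
\kappa_\tau(\theta)=\max\{v^+_\tau(\theta),v^-_\tau(\theta)\}-v^0_\tau(\theta),\qquad
\kappa(\theta)=\sup_{\tau\ge\tau_*}\kappa_\tau(\theta).
\]

\begin{theo}\label{th:price}
Let Assumptions 1--4 hold.
\begin{itemize}
\item[$(i)$] If $\theta\in\Theta^\circ$ and $\tau_0<\infty$, then $(\hat N-N)/\sqrt N\Rightarrow\mathcal N(0,qv^0_{\tau_0}(\theta))$, and $T=\hat N$ satisfies
\begin{equation}\label{eq:regret}
\reg_N(T,f)\le e^{-(1/2+o(1))c_N}.
\end{equation}
\item[$(ii)$] The function $\kappa$ is continuous and, uniformly over $(q,\theta)\in[q_*,1]\times K$,
\[
\risk_N(\hat N,q,\theta)\le\big(q\kappa(\theta)+o(1)\big)c_N .
\]
\item[$(iii)$] Let $q<1$ and $\theta\in\Theta^\circ$. Let $T$ be any estimator that satisfies \eqref{eq:regret} at each $f$ with parameters $(q,\theta)$. Then, for every neighborhood $\mathcal U$ of $(q,\theta)$,
\[
\sup_{(q',\theta')\in\mathcal U}\risk_N(T,q',\theta')\ge\big(q\kappa(\theta)-o(1)\big)c_N .
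\]
\end{itemize}
\end{theo}

Thus a regret $\epsilon_N=e^{-c_N/2}$ costs a maximal risk of $2q\kappa(\theta)\log(1/\epsilon_N)$ to first order, and $\hat N$ pays no more than this.

We now compare with the rule suggested by KOG. With $\hat P_\tau=1-D/\hat N_\tau$ and nonnegative variance estimates $\hat{\mathsf{var}}_\tau$, it selects a minimizer $\bar\tau$ of
\[
\max_{\tau_*\le\tau'\le\tau}\big[(\hat P_{\tau'}-\hat P_\tau)^2-\hat{\mathsf{var}}_{\tau'}\big]_++\hat{\mathsf{var}}_\tau .
\]

\begin{prop}\label{pr:GL}
In the setting of Theorem~\ref{th:price}$(i)$, suppose that $v^0_{\tau_0}(\theta)<v^0_{\tau_*}(\theta)$ and that $N\hat{\mathsf{var}}_{\tau_*}$ converges in probability to a finite constant. Then $\hat N_{\bar\tau}-\hat N_{\tau_0}$ is not $o_\po(\sqrt N)$. Hence $(\hat q_{\bar\tau},\hat\theta_{\bar\tau})$ is not efficient in the above sense.
\end{prop}

\subsection{Optimal confidence limits}

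The constants that determine $\kappa$ also govern confidence limits. Put $\sigma_\pm^2=qv^\pm_{\tau_0}(\theta)$.

\begin{theo}\label{th:limits}
Let Assumptions 1--4 hold.
\begin{itemize}
\item[$(i)$] The limits $L^+$ and $L^-$ are honest over every class $\mathcal P(q_*,K)$.
\item[$(ii)$] At every $f$ with $\theta\in\Theta^\circ$ and $\tau_0\le\infty$, we have $\pm(L^\pm-N)/\sqrt N\Rightarrow\mathcal N(z\sigma_\pm,\sigma^2_\pm)$.
\item[$(iii)$] Suppose in addition that $f$ is full. Let $L$ be any limit of sign $\pm$ that is honest over the distributions \eqref{eq:model} with parameters in some neighborhood of $(q,\theta)$. Then, for all $u>0$,
\[
\limsup_N\po_{N,f}\big(\pm(L-N)<u\sqrt N\big)\le\Phi(u/\sigma_\pm-z).
\]
By $(ii)$, $L^\pm$ attains this bound for all $u$ and all such $f$.
\end{itemize}
\end{theo}

\begin{remark}
If the threshold is known, so that $\tau_*=\tau_0$, then $v^\pm_{\tau_0}=v^0_{\tau_0}$. Part $(iii)$ with $\alpha=1/2$ then shows that the variance in Theorem~\ref{th:price}$(i)$ is the efficiency bound for $N$ itself, among asymptotically median-unbiased estimators that know $\tau_0$.
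\end{remark}

\subsection{Poisson mixtures of unknown order}\label{sec:mix}

Write $\pi_\lambda(x)=e^{-\lambda}\lambda^x/x!$. In this section we allow $\tau_*=\infty$, meaning that there is no contamination, and we use $\ell=2J$ for the family of $J$-component mixtures. The first part of the next proposition is the key fact: weights that are optimal for a finite mixture are automatically conservative for every Poisson law.

\begin{prop}\label{pr:pois}
Let $R_\theta$ be a mixture of $J$ distinct Poisson laws with positive means and weights, all of which are parameters, and let $2J\le\tau_*$.
\begin{itemize}
\item[$(i)$] For finite $\tau\ge2J$, each of $\psi=\psi^0_{\theta,\tau},\psi^\pm_{\theta,\tau}$ satisfies $\sum\psi\pi_\lambda\le0$ for all $\lambda\ge0$.
\item[$(ii)$] If $\tau_*<\infty$, then $v^0_\tau<v^+_\tau=v^0_{\tau_*}$ for all $\tau>\tau_*$. Hence $\kappa=v^0_{\tau_*}-v^0_\infty>0$.
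\item[$(iii)$] If $\tau_*<\infty$ and $R_\theta=\pi_\theta$, then $v^-_\tau=v^0_\tau$ for all $\tau$ if and only if $\theta\le\tau_*$.
\end{itemize}
\end{prop}

Let $\mathcal M$ be the class of all distributions
\[
f=q\int\pi_\lambda\,\mathrm d\nu(\lambda)+(1-q)F,
\]
where $0<q\le1$, $\nu$ is any probability measure on $(0,\infty)$, and $F(x)=0$ for $x\le\tau_*$.

We adapt the construction of Section~\ref{sec:limits} as follows. For each $J$ with $2J\le\min(\tau_*,\log D^*)$, look for positive $w_j$ and distinct positive $\lambda_j$ such that $\tilde\mu=\sum_{j\le J}w_j\pi_{\lambda_j}$ equals $n^*_x$ at $x=1,\dots,2J$. There is at most one such $\tilde\mu$. When it exists, it gives $\tilde\theta_J$, $\tilde\tau_J$ and $\tilde\psi_J=\psi^-_{\tilde\theta_J,\tilde\tau_J}$ as in steps 2 and 3. Among the $J$ for which this weight exists and is usable, let $\tilde J$ be the smallest maximizer of
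\begin{equation}\label{eq:crit}
\sum_{x\ge1}\tilde\psi_J(x)n^*_x-J(D^*)^{2/3}.
\end{equation}
Let $L_{\mathcal M}$ be the lower limit \eqref{eq:L} with weight $\tilde\psi_{\tilde J}$. If there is no such $J$, use the default weight of step 3.

\begin{theo}\label{th:mix}
Let $2\le\tau_*\le\infty$.
\begin{itemize}
\item[$(i)$] The limit $L_{\mathcal M}$ is honest over the whole class $\mathcal M$.
\item[$(ii)$] Suppose that $\nu$ has $J_0<\infty$ support points and $2J_0\le\tau_*$. Let $\sigma_-$ and $v^0_{\tau_0}$ refer to the $J_0$-component family. Then
\[
\frac{N-L_{\mathcal M}}{\sqrt N}\Rightarrow\mathcal N(z\sigma_-,\sigma_-^2),\qquad
\frac{T\big(\psi^0_{\tilde\theta_{\tilde J},\tilde\tau_{\tilde J}}\big)-N}{\sqrt N}\Rightarrow\mathcal N(0,qv^0_{\tau_0}).
\]
If $f$ is full, $L_{\mathcal M}$ is optimal in the sense of Theorem~\ref{th:limits}$(iii)$, even among limits that are honest only within the $J_0$-component model.
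\item[$(iii)$] If $\tau_*=\infty$, then $L_{\mathcal M}/N\to1$ in probability for every $\nu$.
\end{itemize}
\end{theo}

When $\tau_*=\tau_0$, and in particular when $\tau_*=\infty$, we have $\sigma_-^2=qv^0_{\tau_0}$. The nonparametric limit then has the same asymptotic distribution as the efficient parametric Wald limit.

\begin{remark}\label{re:bin}
Part $(i)$ allows abundant species whose distribution reaches down to zero, through the upper tail of $\nu$. It remains true if the mixture also contains binomial laws with at least $N^{2/3}$ trials and arbitrary success probabilities.
\end{remark}

\section{A Worked Example}

Take $R_\theta=\pi_\theta$ and $\tau_*=2$, so that $\hat N_{\tau_*}$ is Chao's estimator whenever $2n_2/n_1\in\Theta$. Solving \eqref{eq:program} gives $\psi^0_{\theta,2}(1)=2/\theta$ and $\psi^0_{\theta,2}(2)=-2/\theta^2$, and $\psi^0_{\theta,\infty}(x)=(1+\theta-x)/(e^\theta-1-\theta)$ for $x\ge1$. Therefore
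\[
v^0_2=e^{-\theta}\Big(1+\frac4\theta+\frac2{\theta^2}\Big),\qquad
v^0_\infty=\frac1{e^\theta-1-\theta},\qquad \kappa=v^0_2-v^0_\infty .
\]
At the three intensities used in the simulations of KOG, these formulas give the following values.
\begin{center}
\begin{tabular}{ccccc}
$\theta$&$v^0_2$&$v^0_\infty$&$\kappa$&$\sqrt{v^0_\infty/v^0_2}$\\\hline
$0.6$&$7.26$&$4.50$&$2.75$&$0.79$\\
$1$&$2.58$&$1.39$&$1.18$&$0.74$\\
$1.5$&$1.02$&$0.50$&$0.51$&$0.70$\\\hline
\end{tabular}
\end{center}
By Proposition~\ref{pr:pois}, the two confidence limits behave differently. At a full $f$, no honest upper limit improves on the Wald limit based on Chao's estimator, however large $\tau_0$ is. In contrast, for $\theta\le2$ the lower limit is as good as if $\tau_0$ were known. The last column is the ratio of its distance from $N$ to that of the Chao-based limit, as $\tau_0\to\infty$.

\section{Conclusion}

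Efficient estimation in the truncation model does not require knowing the threshold. The cost of not knowing it, for both the maximal risk and confidence limits, is determined by the two sign-constrained variances $v^\pm_\tau$. For Poisson mixtures, a lower limit can also dispense with the parametric model at no further asymptotic cost.

Some limitations remain. Coverage is uniform, but the optimality of the confidence limits is pointwise, and they can be conservative under contaminations that are barely undetectable. The limits involve one bootstrap draw, and their tuning exponents were chosen for the proofs, not calibrated on finite samples. Finally, we assume independent abundances, so multinomial sampling with a fixed number of individuals is not covered.

\appendix
\section{Proofs}

Constants $C$ may change from line to line. They do not depend on $N$, and in uniform statements they do not depend on $\tau$ or on $f\in\mathcal P(q_*,K)$. ``With high probability'' means with probability tending to one. We give $\{\ell,\ell+1,\dots,\infty\}$ its usual compact topology and identify a sign $\eps$ with $\pm1$.

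\subsection{Optimal weights and fitted counts}

\begin{lem}\label{le:weights}
Let $\bullet\in\{0,+,-\}$. The weight $\psi^\bullet=\psi^\bullet_{\theta,\tau}$ exists and is unique. There is $\gamma^\bullet\in\R^{k+1}$, continuous in $(\theta,\tau)$, such that $\psi^\bullet(x)=\gamma^\bullet\cdot s_\theta(x)$ for $1\le x\le\tau$, except that values violating \eqref{eq:sign} are replaced by $0$. Moreover:
\begin{itemize}
\item[(a)] $|\psi^\bullet(x)|\le C(1+x)^\omega$ and $v^\bullet_\tau=R_\theta(0)\big(1+\gamma^\bullet\cdot s_\theta(0)\big)$;
\item[(b)] $\sum\psi^0(\psi^\pm-\psi^0)R_\theta=0$ and $\sum(\psi^\pm-\psi^0)^2R_\theta=v^\pm_\tau-v^0_\tau$;
\item[(c)] $|\sum\psi^\bullet_{\theta',\tau}R_\theta|\le C|\theta'-\theta|^2$ for $\theta\in K$ and $\theta'\in\Theta$.
\end{itemize}
\end{lem}

\paragraph{Proof}
Let $\chi_x(y)=y$ if $x\le\tau_*$ or $\bullet=0$. Otherwise let $\chi_x(y)=\max(y,0)$ for $\bullet=+$ and $\chi_x(y)=\min(y,0)$ for $\bullet=-$. Consider
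\begin{equation}\label{eq:H}
H(\gamma)=\sum_{x=1}^\tau R_\theta(x)\,\chi_x\big(\gamma\cdot s_\theta(x)\big)^2-2R_\theta(0)\,\gamma\cdot s_\theta(0).
\end{equation}
By Assumption 4, $H$ is $\mathcal C^1$ in $\gamma$ and jointly continuous in $(\gamma,\theta,\tau)$. By Assumptions 1 and 3, it is strongly convex in $\gamma$, uniformly in $(\theta,\tau)$. Its minimizer $\gamma$ is therefore unique, bounded and continuous in $(\theta,\tau)$.

Let $\psi$ be the weight equal to $\chi_x(\gamma\cdot s_\theta(x))$ for $1\le x\le\tau$ and to $0$ above $\tau$. The equation $\nabla H(\gamma)=0$ says that $\psi$ is feasible. For any feasible $\psi'\in L^2(R_\theta)$, the sign constraint gives
\[
\sum_{x\ge1}\psi\psi'R_\theta\ \ge\ \sum_{x\ge1}(\gamma\cdot s_\theta)\psi'R_\theta\ =\ R_\theta(0)\,\gamma\cdot s_\theta(0),
\]
with equality if $\psi'=\psi$ or $\bullet=0$. Hence $\sum\psi(\psi'-\psi)R_\theta\ge0$, with equality if $\bullet=0$. This proves optimality, uniqueness, (a) and (b).

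For (c), expand $R_\theta$ to second order around $\theta'$. The constraint in \eqref{eq:program} removes the first two terms, and the remainder is summable by (a) and Assumption 4. This applies when $\theta'$ is close to $\theta$. Otherwise (c) follows from (a). \cqfd

\begin{lem}\label{le:fit}
\begin{itemize}
\item[(a)] For $(q,\theta)\in[q_*,1]\times K$, $q'\ge0$ and $\theta'\in\Theta$,
\[
|q'-q|+|\theta'-\theta|\le C\max_{1\le x\le\ell}|q'R_{\theta'}(x)-qR_\theta(x)|.
\]
\item[(b)] Under Assumption 1 alone, for finite $\tau$, $w\ge0$ and $\theta\in\Theta$,
\[
\max_{1\le x\le\tau}|n_x-\hat\mu_\tau(x)|\le C_\tau\max_{1\le x\le\tau}|n_x-wR_\theta(x)|.
\]
\item[(c)] If $\tau\ge\ell$ and $\hat\theta_\tau\in\Theta^\circ$, then $\hat N_\tau=T(\psi^0_{\hat\theta_\tau,\tau})$.
\end{itemize}
\end{lem}

\paragraph{Proof}
(a) Suppose that the ratio of the left side to the maximum tends to infinity along a sequence. Then $q'$ stays bounded, because $R_{\theta'}(1)$ is bounded below, so the maximum tends to $0$. By Assumption 2, along a subsequence $(q,\theta)$ and $(q',\theta')$ have the same limit. At this limit the $\mathcal C^1$ map $(q,\theta)\mapsto(qR_\theta(x))_{1\le x\le\ell}$ has an injective derivative by Assumption 3, so the inequality holds nearby. This is a contradiction.

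(b) We may assume $D_\tau>0$. Let $\hat S(x)=n_x/D_\tau$. Pinsker's inequality, the definition of $\hat\theta_\tau$ and the bound of $\KL$ by the $\chi^2$ divergence give
\[
\|\hat S-S^\tau_{\hat\theta_\tau}\|_1^2\le2\KL(\hat S\|S^\tau_{\hat\theta_\tau})\le2\KL(\hat S\|S^\tau_\theta)\le C_\tau\|\hat S-S^\tau_\theta\|_\infty^2 .
\]
It remains to note that $|D_\tau S^\tau_\theta(x)-wR_\theta(x)|\le\sum_{y=1}^\tau|n_y-wR_\theta(y)|$.

(c) The likelihood equations and the definition of $\hat w_\tau$ give $\sum_{x=1}^\tau s_{\hat\theta_\tau}(x)(n_x-\hat\mu_\tau(x))=0$. Hence $\sum_{x\ge1}\psi^0(x)n_x=\sum_{x\ge1}\psi^0(x)\hat\mu_\tau(x)=\hat\mu_\tau(0)$, where the last step is the first coordinate of the constraint in \eqref{eq:program}. \cqfd

\subsection{Proof of Theorem~\ref{th:select}}

For small $\eta>0$, let $A$ be the event that $|n_x/N-f(x)|\le\eta$ for $1\le x\le\tau_0+1$. By Hoeffding's inequality, $\po(A^c)\le Ce^{-2N\eta^2}$. On $A$ we have $Nf(1)/2\le D\le N$, so $c_D=(1+o(1))c_N$ and, for large $N$, $D\ge\tau_0$.

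The set of vectors $(wR_{\theta'}(x))_{1\le x\le\tau_0+1}$, with $w\ge0$ and $\theta'\in\Theta$, is closed. It does not contain $(f(x))_{1\le x\le\tau_0+1}$: the first $\tau_0$ coordinates would force $(w,\theta')=(q,\theta)$, contradicting the last one. Take $\eta$ smaller than half the sup-distance between this vector and the set. On $A$, every $\tau>\tau_0$ then has a cell $x\le\tau_0+1$ with $|n_x-\hat\mu_\tau(x)|\ge\eta N$. Since $\hat\mu_\tau(x)\le N$, we get $Q_\tau\ge\eta^2N>c_D$ for large $N$. Thus $\hat\tau\le\tau_0$ on $A$.

On $A$, Lemma~\ref{le:fit}(b) gives $|n_x/\hat\mu_{\tau_0}(x)-1|\le C\eta$ for $1\le x\le\tau_0$. Expanding $y\log y-y+1$ at $y=1$, with $\hat S(x)=n_x/D_{\tau_0}$, we obtain
\[
Q_{\tau_0}\le2(1+C\eta)D_{\tau_0}\KL(\hat S\|S^{\tau_0}_{\hat\theta_{\tau_0}})\le2(1+C\eta)D_{\tau_0}\KL(\hat S\|S^{\tau_0}_\theta).
\]
By \citet{Agr20}, the empirical law $\hat S$ of $m$ draws from a law $S$ on $j+1$ points satisfies $\po(m\KL(\hat S\|S)\ge y)\le e^{-y}(ey/j)^j$ for $y>j$. Applying this conditionally on $D_{\tau_0}$ gives
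\[
\po(A,\ Q_{\tau_0}>c_D)\le\exp\Big(-\frac{(1+o(1))c_N}{2(1+C\eta)}\Big).
\]
Since $c_N=o(N)$ and $\eta$ is arbitrarily small, the theorem follows. \cqfd

\subsection{Least favorable alternatives}

Both lower bounds compare populations of different sizes. The next lemma reduces such a comparison to one between two i.i.d.\ samples of the same size.

\begin{lem}\label{le:alt}
Let $f$ be full with $\theta\in\Theta^\circ$, let $\eps$ be a sign, and write $\psi^\bullet=\psi^\bullet_{\theta,\tau_0}$. Let $g$ be either $\eps\psi^\eps$ or $\eps(\psi^\eps-\psi^0)$, and suppose that $I=\sum g^2f>0$. Let $N,N'\to\infty$ be integers with $N'/N\to1$ and $\eps(N'-N)>0$. Then there are numbers $t\sim|N'-N|/(NI)$, distributions $f'$ in \eqref{eq:model} whose parameters tend to $(q,\theta)$, and distributions $\tilde f$ on $\N$ such that:
\begin{itemize}
\item[(a)] the total variation distance between the laws of $(n_x)_{x\ge1}$ under $\po_{N',f'}$ and $\po_{N,\tilde f}$ tends to $0$;
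\item[(b)] $\sum\big(\tilde f^{1/2}-f^{1/2}-\tfrac t2gf^{1/2}\big)^2=o(t^2)$;
\item[(c)] if $F(x)\propto x^{-2}$ for $x>\tau_0$, then eventually $\tilde f=f$ above $\tau_0$.
\end{itemize}
\end{lem}

\paragraph{Proof}
Let $\beta=(\beta_0,\beta_1)\in\R\times\R^k$ equal $\eps\gamma^\eps$ in the first case and $\eps(\gamma^\eps-\gamma^0)$ in the second. For $1\le x\le\tau_0$ we have $g=\beta\cdot s_\theta+h$, where $h=\eps(\psi^\eps-\gamma^\eps\cdot s_\theta)$ is nonnegative and vanishes for $x\le\tau_*$. Put $h(0)=0$. In both cases $\sum gf=0$, and Lemma~\ref{le:weights}(a,b) gives
\begin{equation}\label{eq:mass}
f(0)\big(\beta\cdot s_\theta(0)-g(0)\big)=\eps I .
\end{equation}

For small $t\ge0$, set $a_t=qe^{t\beta_0}R_{\theta+t\beta_1}$ and
\[
m_t(x)=\begin{cases}a_t(x)+t\,h(x)f(x),&x\le\tau_0,\\ \max\{a_t(x),f(x)\},&x>\tau_0.\end{cases}
\]
The measure $m_t-a_t$ is nonnegative and vanishes for $x\le\tau_*$. Hence $m_t/\sum m_t$ belongs to the model.

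Since $f\ge a_0$, with equality up to $\tau_0$, Assumption 4 gives
\[
|m_t(x)^{1/2}-f(x)^{1/2}|\le Ct(1+x)^\omega\rho^{x/2}.
\]
For each $x\ge1$, the right derivative of $m_t(x)$ at $0$ is $g(x)f(x)$. For $x>\tau_0$ this holds because $f$ is full, so that $m_t(x)=f(x)$ for small $t$. By dominated convergence, the expansion in (b) holds for $m_t$ when the sum is restricted to $x\ge1$. In particular,
\begin{equation}\label{eq:tail}
\sum_{x\ge1}m_t(x)=1-f(0)-t\,g(0)f(0)+o(t).
\end{equation}
Together with \eqref{eq:mass}, this gives $\sum m_t=1+\eps It+o(t)$. The total mass is continuous in $t$, so we can choose $t\sim|N'-N|/(NI)$ with $\sum m_t=N'/N$.

Let $f'=(N/N')m_t$. Let $\tilde f$ equal $m_t$ on $x\ge1$, with the remaining mass at $0$. Then (b) follows from \eqref{eq:tail}. Statement (c) holds because $|a_t(x)-a_0(x)|\le Ctx^{-2}$ for $x\ge1$.

Finally, $f'$ and $\tilde f$ have the same zero-truncated law, so the two laws in (a) agree conditionally on $D$. The two laws of $D$ are binomial with the same mean and with variances both equivalent to $Nf(0)(1-f(0))$. The de Moivre--Laplace local limit theorem gives (a). \cqfd

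\subsection{Proofs of Theorem~\ref{th:price} and Proposition~\ref{pr:GL}}

\paragraph{Part $(ii)$}
By Lemma~\ref{le:weights}, $\kappa_\tau(\theta)$ is jointly continuous on a compact set. Hence $\kappa$ is continuous and equals the supremum over finite $\tau$.

Let $f\in\mathcal P(q_*,K)$. Generate the sample by first declaring each species rare with probability $q$, and let $r_x$ count the rare species of abundance $x$. Then $n_x\ge r_x$, with equality for $x\le\tau_0$. Put
\[
Z=N^{-1/2}\sum(1+x)^\omega|r_x-NqR_\theta(x)|.
\]
For $j\ge2$, the Marcinkiewicz--Zygmund inequality gives $\|r_x-NqR_\theta(x)\|_{L^j}\le C_j\sqrt N R_\theta(x)^{1/j}$. By Assumption 4, each moment of $Z$ is therefore bounded uniformly. So the event $\Omega=\{Z\le N^{1/8}\}$ satisfies $\po(\Omega^c)=O(N^{-j})$ for every $j$.

Write $\hat\theta,\hat w,\hat\mu$ for the fit at $\hat\tau$, and $\hat\psi^\bullet=\psi^\bullet_{\hat\theta,\hat\tau}$. For $1\le x\le\tau_*$,
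\[
|n_x-\hat\mu(x)|\le C\sqrt N\,(Z+\sqrt{c_N}).
\]
This follows from Lemma~\ref{le:fit}(b) if $\hat\tau=\tau_*$, and from $Q_{\hat\tau}\le c_N$ otherwise. On $\Omega$, Lemma~\ref{le:fit}(a) then gives $|\hat w/N-q|+|\hat\theta-\theta|\le CN^{-3/8}$. For large $N$, $\hat\theta$ is thus interior and $\hat N=T(\hat\psi^0)$.

If $\hat\tau=\tau_*$, then $\hat\psi^\pm=\hat\psi^0$. Otherwise, $\hat\psi^\pm-\hat\psi^0$ vanishes at $0$ and has zero sum against $\hat\mu$, so we may apply the Cauchy--Schwarz inequality with $Q_{\hat\tau}\le c_N$ and Lemma~\ref{le:weights}(b). In both cases, on $\Omega$,
\begin{equation}\label{eq:CS}
|T(\hat\psi^\pm)-\hat N|=\Big|\sum_{x=1}^{\hat\tau}(\hat\psi^\pm-\hat\psi^0)(x)\big(n_x-\hat\mu(x)\big)\Big|\le\sqrt{c_N\,\hat w\,\kappa(\hat\theta)} .
\end{equation}
Moreover, by \eqref{eq:sign} and Lemma~\ref{le:weights}(a,c),
\begin{equation}\label{eq:onesided}
\pm\big(T(\hat\psi^\pm)-N\big)\ \ge\ \pm\sum\hat\psi^\pm(x)r_x\ \ge\ -C\sqrt NZ-CN|\hat\theta-\theta|^2 .
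\end{equation}
Combining \eqref{eq:CS} and \eqref{eq:onesided} for both signs, we find that on $\Omega$
\[
|\hat N-N|/\sqrt N\le\sqrt{(q\kappa(\theta)+o(1))c_N}+C(Z+1).
\]
Off $\Omega$ we use $0\le\hat N\le CN$, which follows from Assumption 1. Hence, uniformly and for every $j\ge2$,
\begin{equation}\label{eq:Lj}
\|\hat N-N\|_{L^j}/\sqrt N\le\sqrt{(q\kappa(\theta)+o(1))c_N}+C_j .
\end{equation}
The case $j=2$ proves $(ii)$.

\paragraph{Part $(i)$}
Fix a finite $\tau$ with $\tau_*\le\tau\le\tau_0$. Lemma~\ref{le:fit}(a,b) gives $|\hat\theta_\tau-\theta|\le CZ/\sqrt N$. On $\Omega$, for large $N$, Lemmas~\ref{le:fit}(c) and \ref{le:weights}(c) then yield
\begin{equation}\label{eq:lin}
\hat N_\tau-N=\sum\psi^0_{\hat\theta_\tau,\tau}(x)\big(n_x-Nf(x)\big)+O\big(N|\hat\theta_\tau-\theta|^2\big).
\end{equation}
It follows that $\|\hat N_\tau-N\|_{L^j}\le C_j\sqrt N$ and that
\begin{equation}\label{eq:AL}
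\hat N_\tau-N=\sum_{i=1}^N\psi^0_{\theta,\tau}(X_i)+o_\po(\sqrt N).
\end{equation}
Taking $\tau=\tau_0$ and using Theorem~\ref{th:select} gives the normal limit. By H\"older's inequality and \eqref{eq:Lj},
\[
\reg_N(\hat N,f)\le C_j\,c_N\,\po(\hat\tau\ne\tau_0)^{1-1/j}\quad\text{for every }j\ge2.
\]
Theorem~\ref{th:select} now gives \eqref{eq:regret}.

\paragraph{Part $(iii)$}
Fix a finite $\tau$ with $\kappa_\tau(\theta)>0$, and a sign $\eps$ with $\kappa_\tau=v^\eps_\tau-v^0_\tau$. Let $f$ have parameters $(q,\theta)$ and $F(x)\propto x^{-2}$ on $x>\tau$, so that $\tau_0=\tau$. Take $g=\eps(\psi^\eps-\psi^0)$, for which $I=q\kappa_\tau(\theta)$. Fix $0<\zeta<\zeta'<1$. For each large $N'$, apply Lemma~\ref{le:alt} with
\[
N=N'-\eps\big\lfloor\sqrt{\zeta IN'c_{N'}}\big\rfloor,\qquad\text{so that}\qquad Nt^2I\sim\zeta c_N .
\]

Write $\tilde\po=\po_{N,\tilde f}$ and $\Lambda=\sum_i\log(\tilde f/f)(X_i)$. We have $\tilde f/f=1+tg+o(t)$ on $\{0,\dots,\tau\}$ and $\tilde f=f$ elsewhere. Under $\tilde\po$, $\Lambda$ therefore has mean $(1+o(1))\zeta c_N/2$ and variance $O(c_N)$. By a change of measure, Markov's inequality and \eqref{eq:regret},
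\[
\tilde\po\big(|T-\hat N_\tau|>\sqrt N\big)\le e^{\zeta'c_N/2}\,\reg_N(T,f)+\tilde\po(\Lambda>\zeta'c_N/2)\longrightarrow0 .
\]

Since $\sqrt N=o(Nt)$, under $\tilde\po$ we have $n_x-Nf(x)=Nt\,g(x)f(x)+o_\po(Nt)$ for $0\le x\le\tau$. Lemma~\ref{le:fit} gives $\hat\theta_\tau-\theta=O_\po(t)$. The identity \eqref{eq:lin} only requires $\hat\theta_\tau$ to be interior, so
\[
\hat N_\tau-N=Nt\sum\psi^0gf+o_\po(Nt)=o_\po(Nt),
\]
by Lemma~\ref{le:weights}(b).

Thus $T-N=o_\po(|N'-N|)$ under $\tilde\po$, and by Lemma~\ref{le:alt}(a) also under $\po_{N',f'}$. It follows that
\[
\E_{N',f'}(T-N')^2/N'\ge(1-o(1))\,\zeta\,q\kappa_\tau(\theta)\,c_{N'} .
\]
The parameters of $f'$ eventually lie in $\mathcal U$. Let $\zeta\uparrow1$ and take the supremum over $\tau$. \cqfd

\paragraph{Proof of Proposition~\ref{pr:GL}}
The criterion equals $\hat{\mathsf{var}}_{\tau_*}$ at $\tau_*$. Therefore $(\hat P_{\bar\tau}-\hat P_{\tau_*})^2\le2\hat{\mathsf{var}}_{\tau_*}$. Since $\hat N_\tau=D/(1-\hat P_\tau)\le CD$ for all $\tau$, there is a constant $C$ such that $|\hat N_{\bar\tau}-\hat N_{\tau_*}|\le C\sqrt N$ with high probability. By \eqref{eq:AL}, $(\hat N_{\tau_0}-\hat N_{\tau_*})/\sqrt N$ has a normal limit, which is nondegenerate because the two weights differ. It thus exceeds $C+1$ with positive limiting probability, which proves the first claim. If $(\hat q_{\bar\tau},\hat\theta_{\bar\tau})$ were efficient, it would be within $o_\po(N^{-1/2})$ of $(\hat q_{\tau_0},\hat\theta_{\tau_0})$. As $\hat P_\tau=\hat q_\tau R_{\hat\theta_\tau}(0)$, this would contradict the first claim. \cqfd

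\subsection{Proof of Theorem~\ref{th:limits}}

Call a \emph{pilot statistic} any function of $D^*$ and $(n^*_x)_{x\le\log D^*}$. All our selected weights are pilot statistics. The event $\{D^*\le N\}$ has high probability, since $\E D^*\le N^{2/3}$. On this event the weights used in the confidence limits vanish above $\log N$ and are bounded by $B=\exp\sqrt{\log N}=N^{o(1)}$.

\begin{lem}\label{le:pilot}
Let $f=f_N$ be any sequence of distributions with $d:=N(1-f(0))>N^{0.9}$.
\begin{itemize}
\item[(a)] On an enlarged probability space, any pilot statistic coincides with high probability with a random element that is independent of $(X_1,\dots,X_N)$.
\item[(b)] Let the weight $\tilde\psi$ be a pilot statistic such that, with high probability, $\|\tilde\psi\|_\infty\le B$ and $\eps N\sum\tilde\psi f\ge-N^{0.35}$. Then the limit \eqref{eq:L} satisfies $\limsup\po(\eps(L^\eps-N)<0)\le\alpha$.
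\end{itemize}
\end{lem}

\paragraph{Proof}
(a) Merge all cells above $\log N$ into one, and let $\bar n_j$ and $\bar f_j$ be the counts and probabilities of the resulting positive cells. On $\{D^*\le N\}$, a pilot statistic is a function of the merged pilot counts. Given the sample, these are independent Poisson variables with means $D^{-1/3}\bar n_j$.

Compare them with independent Poisson variables having the deterministic means $d^{-1/3}N\bar f_j$. By the formula for the Hellinger affinity of Poisson laws, the squared total variation distance is at most
\[
\sum_j\Big(\sqrt{D^{-1/3}\bar n_j}-\sqrt{d^{-1/3}N\bar f_j}\Big)^2
\le2D\big(D^{-1/6}-d^{-1/6}\big)^2+2d^{-1/3}\sum_j\Big(\sqrt{\bar n_j}-\sqrt{N\bar f_j}\Big)^2 .
\]
The first term is $O_\po(d^{-1/3})$, because $D-d=O_\po(\sqrt d)$. Each summand in the last sum has expectation at most $1$, so the second term is $O_\po(d^{-1/3}\log N)$. A maximal coupling, conditional on the sample, proves (a).

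(b) By (a) and conditioning, it suffices to treat an arbitrary deterministic sequence of weights $\psi$ that satisfies the two bounds. Let $b$ and $V$ be the mean and variance of $\psi(X_1)$, and let $W=\sum_i(\psi(X_i)-b)=O_\po(B\sqrt N)$. Then
\[
\eps(L^\eps-N)=\eps W+\eps Nb+z\hat\sigma+D^{2/5}.
\]
We argue along subsequences. If $\eps b>N^{-0.4}$, this quantity is positive with high probability.

Otherwise $|b|\le N^{-0.4}$. The function $\psi(1+\psi)$ vanishes at $0$, so the sum defining $\hat\sigma^2$ has mean $N(V+b+b^2)$ and standard deviation $O(B^2\sqrt N)$. Hence
\begin{equation}\label{eq:sig}
\hat\sigma=\sqrt{NV}+O_\po(N^{0.3}).
\end{equation}
Since $D^{2/5}\ge(1-o_\po(1))N^{0.36}$, with high probability
\[
\eps(L^\eps-N)\ge\eps W+z\sqrt{NV}+N^{0.35}.
\]
If $\sqrt{NV}\le N^{1/3}$, the right side is positive with high probability, by Chebyshev's inequality. If $\sqrt{NV}>N^{1/3}$, the Berry--Esseen theorem bounds the probability that it is negative by $\alpha+CBN^{-1/3}$. \cqfd

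\bigskip

We now prove the theorem. Put $M=ND^{-1/3}$. If $1-f(0)$ is bounded below, then $M$ and $D^*$ are of exact order $N^{2/3}$ with high probability. Summing the variances over all cells, first for the pilot counts given the data and then for the data, gives
\begin{equation}\label{eq:pil}
\sup_{x\ge1}|n^*_x-Mf(x)|=O_\po(N^{1/3}).
\end{equation}

\paragraph{Part $(i)$}
Take any sequence in $\mathcal P(q_*,K)$. By \eqref{eq:pil} and Lemma~\ref{le:fit}(a,b) applied to the pilot counts,
\begin{equation}\label{eq:pilrate}
|\tilde w/M-q|+|\tilde\theta-\theta|=O_\po(N^{-1/3}).
\end{equation}
By Lemma~\ref{le:weights}(a), the weight is bounded by $C(1+\log D^*)^\omega$, so it is usable with high probability. In that case \eqref{eq:sign} and Lemma~\ref{le:weights}(c) give
\[
\eps N\sum\tilde\psi f\ \ge\ \eps Nq\sum\tilde\psi R_\theta\ \ge\ -CN|\tilde\theta-\theta|^2,
\]
and the last term is $O_\po(N^{1/3})$. Lemma~\ref{le:pilot}(b) applies.

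\paragraph{Part $(ii)$}
Fix $f$. By \eqref{eq:pil}, \eqref{eq:pilrate} and Assumption 4, $\sup_{1\le x\le\tau_0}|n^*_x-\tilde\mu(x)|=O_\po(N^{1/3})$. If $\tau_0<\infty$, the difference at $x=\tau_0+1$ is of order $N^{2/3}$. The cutoff $(D^*)^{2/3}$ is of order $N^{4/9}$. Hence $\tilde\tau=\min(\tau_0,\lfloor\log D^*\rfloor)$ with high probability.

Let $\tilde\psi=\psi^\bullet_{\tilde\theta,\tilde\tau}$ for any $\bullet\in\{0,+,-\}$. Lemma~\ref{le:weights}(c) gives $N\sum\tilde\psi f=O_\po(N^{1/3})$. The continuity of $\gamma^\bullet$ and dominated convergence give $\tilde\psi\to\psi^\bullet_{\theta,\tau_0}$ in $L^2(f)$, in probability. By Lemma~\ref{le:pilot}(a) and the conditional Chebyshev inequality,
\begin{equation}\label{eq:ALpil}
T(\tilde\psi)-N=\sum_{i=1}^N\psi^\bullet_{\theta,\tau_0}(X_i)+o_\po(\sqrt N).
\end{equation}
For $\bullet=\pm$, \eqref{eq:sig} gives $\hat\sigma/\sqrt N\to\sigma_\pm$ in probability. Since $D^{2/5}=o(\sqrt N)$, the central limit theorem proves $(ii)$.

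\paragraph{Part $(iii)$}
Let $\eps$ be the sign of $L$. Apply Lemma~\ref{le:alt} with $g=\eps\psi^\eps$, for which $I=\sigma_\eps^2$, and with $N'=N+\eps\lceil u\sqrt N\rceil$. The event $A=\{\eps(L-N)<u\sqrt N\}$ implies $\eps(L-N')<0$. Honesty and Lemma~\ref{le:alt}(a) therefore give $\po_{N,\tilde f}(A)\le\alpha+o(1)$.

Put $\delta=u/\sigma_\eps$, so that $Nt^2I\to\delta^2$. By Lemma~\ref{le:alt}(b) and the local asymptotic normality of paths differentiable in quadratic mean \citep[Theorem~7.2 and Lemma~25.14]{vdV98}, the log-likelihood ratio of $\po_{N,\tilde f}$ to $\po_{N,f}$ converges under $\po_{N,f}$ to $\mathcal N(-\delta^2/2,\delta^2)$. The Neyman--Pearson lemma gives $\limsup\po_{N,f}(A)\le\Phi(\delta-z)$. \cqfd

\subsection{Proof of Proposition~\ref{pr:pois}}\label{app:pois}

Let $\lambda_1,\dots,\lambda_J$ be the means. The coordinates of $x!\,R_\theta(x)s_\theta(x)$ form a basis of the space of functions
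\[
G(x)=\sum_{j=1}^J(a_j+b_jx)\lambda_j^x .
\]
By repeated use of Rolle's theorem, a nonzero function of this form has at most $2J-1$ real zeros. This gives Assumption 3 with $\ell=2J$. By the Vandermonde determinant, any $2J$ distinct Poisson laws are linearly independent on $\{1,\dots,2J\}$. This gives Assumption 2, and also the uniqueness of $\tilde\mu$ in Section~\ref{sec:mix}. Assumption 4 holds on compact sets with $\omega=2$.

\paragraph{Part $(i)$}
By Lemma~\ref{le:weights}, for $x\ge1$ the value $\psi(x)$ is either zero or has the sign of $G(x)=x!\,R_\theta(x)\,\gamma^\bullet\cdot s_\theta(x)$. So the sequence $\psi(0),\dots,\psi(\tau)$ has at most $2J$ sign changes. By Descartes' rule of signs, the polynomial
\[
P(\lambda)=\sum_{x=0}^\tau\psi(x)\frac{\lambda^x}{x!}
\]
has at most $2J$ positive zeros, counted with multiplicity. The constraint in \eqref{eq:program} says that $P(\lambda_j)=P'(\lambda_j)=0$ for each $j$. These are therefore all the positive zeros, and each is exactly double. As $P(0)=-1$, we get $P\le0$ on $[0,\infty)$.

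\paragraph{Part $(ii)$}
For $\psi=\psi^0_{\theta,\tau_*}$, the same argument shows that there are exactly $2J$ sign changes. The last nonzero value of $\psi$ is thus negative, and $G$ has all of its $2J-1$ zeros to the left of the corresponding index. Hence $G(x)<0$ for all $x>\tau_*$.

It follows that the vector $\gamma^0$ for threshold $\tau_*$ is a stationary point of \eqref{eq:H} with $\bullet=+$, for every $\tau>\tau_*$. Thus $\psi^+_{\theta,\tau}=\psi$ and $v_\tau^+=v^0_{\tau_*}$. If $v^0_\tau=v^0_{\tau_*}$, uniqueness would give $\psi^0_{\theta,\tau}=\psi$, with the same vector $\gamma^0$ by Assumption 3. This would force $G(\tau_*+1)=0$, which is false. The formula for $\kappa$ follows from $v^-_\tau\le v^0_{\tau_*}$ and $v^0_\tau\downarrow v^0_\infty$.

\paragraph{Part $(iii)$}
Here $\psi^0_{\theta,\tau}$ is affine on $\{1,\dots,\tau\}$. The constraints give $\psi^0_{\theta,\tau}(x)=a(\xi_\tau-x)$ there, with $a>0$ and
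\[
\xi_\tau=\frac{\sum_{x\le\tau}x^2\pi_\theta(x)}{\sum_{x\le\tau}x\pi_\theta(x)} .
\]
By uniqueness, $v^-_\tau=v^0_\tau$ exactly when this weight is nonpositive above $\tau_*$, that is, when $\xi_\tau\le\tau_*+1$. Finally, $\xi_\tau$ increases to $1+\theta$. \cqfd

\subsection{Proofs of Theorem~\ref{th:mix} and Remark~\ref{re:bin}}

\paragraph{Part $(i)$}
Take any sequence $f_N\in\mathcal M$. By Proposition~\ref{pr:pois}$(i)$ and \eqref{eq:sign}, every candidate weight satisfies
\begin{equation}\label{eq:bJ}
b_J:=\sum\tilde\psi_Jf\le0,
\end{equation}
and so does the default weight. Along a subsequence with $d>N^{0.9}$, Lemma~\ref{le:pilot}(b) applies. Along a subsequence with $d\le N^{0.9}$, we have $L_{\mathcal M}\le D(1+B)<N$ with high probability.

For Remark~\ref{re:bin}, compare the binomial law with parameters $(m,p)$ to $\pi_{mp}$. If $mp\le\log^2N$, Le Cam's inequality bounds their $\ell^1$ distance by $2mp^2\le2N^{-2/3}\log^4N$. If $mp>\log^2N$, Chernoff's bound shows that both laws give mass $O(1/N)$ to $[0,\log N]$. Hence $N\sum\tilde\psi f\le N^{1/3+o(1)}$ on $\{D^*\le N\}$, which is enough for Lemma~\ref{le:pilot}(b).

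\paragraph{Fits of fixed order}
Fix $f\in\mathcal M$, and let $J_0\le\infty$ be the number of support points of $\nu$. By \eqref{eq:pil}, uniformly over the $J$ with a usable weight, the criterion \eqref{eq:crit} equals
\begin{equation}\label{eq:crit2}
Mf(0)+Mb_J-J(D^*)^{2/3}+O_\po\big(N^{1/3}B\log N\big).
\end{equation}

Fix a finite $J\le\min(J_0,\tau_*/2)$. The $J$-point Gauss quadrature for the measure $\lambda e^{-\lambda}\mathrm d\nu(\lambda)$ is exact up to degree $2J-1$. It provides positive $w_j$ and distinct positive $\lambda_j$ such that $\mu_J=\sum_jw_j\pi_{\lambda_j}$ equals $f$ on $\{1,\dots,2J\}$. By Assumption 3, the inverse function theorem and \eqref{eq:pil}, the pilot fit of order $J$ exists with high probability. After division by $M$, its parameters are within $O_\po(N^{-1/3})$ of those of $\mu_J$. By Lemma~\ref{le:weights}(a), its weight is usable with high probability.

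Suppose that $J<J_0$, and let $\Pi_J(\lambda)=\prod_j(1-\lambda/\lambda_j)$. The quadrature assigns the value $0$ to $\Pi_J^2$, whose integral is positive. Hence $f(2J+1)>\mu_J(2J+1)$, and $\tilde\tau_J=2J$ with high probability. The polynomial $P$ associated with $\tilde\psi_J$ then has degree $2J$, double zeros at the fitted means, and value $-1$ at $0$. It thus converges to $-\Pi_J^2$, so that in probability
\begin{equation}\label{eq:gap}
b_J\longrightarrow-\Delta_J,\qquad\Delta_J=q\int\Pi_J(\lambda)^2e^{-\lambda}\,\mathrm d\nu(\lambda)>0 .
\end{equation}

\paragraph{Part $(ii)$}
The fit of order $J_0$ satisfies \eqref{eq:pilrate}. The proof of Theorem~\ref{th:limits}$(ii)$ therefore applies to it with $\ell=2J_0$, and in particular $Mb_{J_0}=O_\po(1)$.

By \eqref{eq:bJ} and \eqref{eq:crit2}, all $J>J_0$ have a criterion smaller than that of $J_0$ by at least $(1-o_\po(1))(D^*)^{2/3}$. By \eqref{eq:gap}, each $J<J_0$ has a criterion smaller by an amount of order $M$. Thus $\tilde J=J_0$ with high probability, and both limit laws follow from \eqref{eq:ALpil} and \eqref{eq:sig}. The optimality claim follows from the proof of Theorem~\ref{th:limits}$(iii)$, applied to the $J_0$-component family. Neither that proof nor Lemma~\ref{le:alt} requires $\ell=\tau_*$ or $\tau_*<\infty$.

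\paragraph{Part $(iii)$}
By $(ii)$, we may assume that $J_0=\infty$. For every fixed $J$, \eqref{eq:bJ}--\eqref{eq:gap} give $-\Delta_J-o_\po(1)\le b_{\tilde J}\le0$. By Lemma~\ref{le:pilot}(a) and the bound $B$ on the weights, $L_{\mathcal M}/N=1+b_{\tilde J}+o_\po(1)$.

It remains to see that $\Delta_J\to0$. This is the content of \citet[Theorem~4.2]{ML07}, and we include a short argument. By exactness of the quadrature, $\Pi_J$ is orthogonal in $L^2(e^{-\lambda}\mathrm d\nu)$ to all polynomials of degree at most $J$ that vanish at $0$. It therefore minimizes $\int\Pi^2e^{-\lambda}\mathrm d\nu$ among polynomials $\Pi$ of degree at most $J$ with $\Pi(0)=1$. The measure $\delta_0+e^{-\lambda}\mathrm d\nu$ has a finite exponential moment, so polynomials are dense in its $L^2$ space. Approximating the indicator of $\{0\}$ shows that $\Delta_J\to0$. \cqfd

\end{document}
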